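# An Elementary Regularity Analysis of Minimum-Norm Controllers under Second-Order Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, multiplier-free proof of the regularity result of Mestres and Cortés for the minimum-norm controller satisfying strictly compatible second-order cone constraints (SOCCs). The coefficients need only be locally Lipschitz. One argument shows that the controller is point-Lipschitz if no constraint is active at the apex of its cone, and locally Lipschitz if the active gradients are also linearly independent. The original point-Lipschitz claim has no apex restriction, and we show that it is false in that generality. We prove that it does hold for the SOCCs arising from worst-case error bounds.

## 1 Introduction

A controller that must keep an uncertain system safe and stable is often computed by solving a convex program at each state. To close the loop with it, one needs to know that the program is feasible and how its solution varies with the state. The second question is usually answered with the general sensitivity theory of nonlinear programming. For minimum-norm controllers, it can be answered from the definition of a minimizer.

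*Literature Review:* Under model uncertainty, control Lyapunov function (CLF) and control barrier function (CBF) conditions lead to SOCCs [Castañeda et al., 2021; Long et al., 2022]. The paper [Mestres and Cortés, 2023], henceforth [MC], gives conditions for their compatibility. Its central regularity result, Proposition 5.4, concerns the minimum-norm controller. The proof squares the nonsmooth constraints, checks constraint qualifications and second-order conditions, and invokes two separate theorems: [Still, 2018, Theorem 6.4] for point-Lipschitzness and [Robinson, 1980, Theorem 4.1] for local Lipschitzness.

For smooth constraints, both properties are classical; see [Mestres et al., 2023] for an account aimed at control. Other routes use polyhedral multifunctions [Robinson, 1982], gluing across active sets [Hager, 1979], or nonsmooth implicit function theorems [Cornet and Laroque, 1987]. All of these track Lagrange multipliers along with the optimizer. It is also known that nonpolyhedral cones can destroy Lipschitz behavior [Bonnans and Shapiro, 2000, Example 4.54; Gfrerer and Mordukhovich, 2017, Example 6.4].

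We borrow three standard devices: moving toward a strictly feasible point [Robinson, 1975], adding two variational inequalities to obtain a Hölder bound (cf. [Yen, 1995]), and taking limits of normalized differences (cf. [Bonnans and Shapiro, 2000]).

*Statement of Contributions:* We consider strictly compatible SOCCs with locally Lipschitz coefficients, whereas [MC] requires twice continuously differentiable ones. Our main contribution is a single proof of the local Lipschitz claim of [MC, Proposition 5.4], in full, and of its point-Lipschitz claim when no constraint is active at its apex. The proof tests two nearby optimizers against one direction and its opposite. It needs no multipliers, second derivatives, polyhedral error bounds, or implicit function theorem, and it invokes no sensitivity result.

The unrestricted point-Lipschitz claim cannot be proved, as we show with a counterexample. Our second contribution describes what survives at an apex. The controller is still locally Hölder with exponent $1/2$, and it is point-Lipschitz under conditions that the worst-case model always meets. For completeness, we also prove the compatibility criterion [MC, Proposition 4.2].

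## 2 Preliminaries

This section fixes notation and recalls the two uncertainty models.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. A map $k$ is *locally Lipschitz* at $x_0$ if there is $L$ with $\|k(x)-k(y)\|\le L\|x-y\|$ for all $x,y$ near $x_0$. It is *point-Lipschitz* at $x_0$ if this holds with $y=x_0$ fixed. Inequalities $q_i(x,u)\le0$ are *strictly compatible* at $x$ if some $u$ satisfies all of them strictly.

A convex function $q:\mathbb R^m\to\mathbb R$ has one-sided directional derivatives $q'(u;w)$. They are subadditive and positively homogeneous in $w$, and $q'(u;v-u)\le q(v)-q(u)$.

### 2.2 Safe Stabilization with Uncertain Models

Consider $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Let $V$ be a CLF with decay rate $W$, and let $h$ be a CBF with increasing gain $\alpha:\mathbb R\to\mathbb R$. Omitting the argument $x$, the stability and safety conditions read
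$$
\ell_V(u):=-\nabla V^T(f+gu)-W\ge0,\qquad \ell_h(u):=\nabla h^T(f+gu)+\alpha(h)\ge0 .
$$

In the *worst-case model*, one has estimates $\hat f,\hat g,\hat h,\widehat{\nabla h},\widehat{\nabla V}$ with errors of norm at most $e_f,e_g,e_h,e_{\nabla h},e_{\nabla V}$. For $\phi\in\{V,h\}$, let
$$
E_\phi(\rho)=(\|\widehat{\nabla\phi}\|+e_{\nabla\phi})(e_f+e_g\rho)+e_{\nabla\phi}(\|\hat f\|+\|\hat g\|\rho).
$$
The associated SOCCs are
$$
\begin{aligned}
-\widehat{\nabla V}^T(\hat f+\hat gu)-W&\ge E_V(\|u\|),\\
\widehat{\nabla h}^T(\hat f+\hat gu)+\alpha(\hat h-e_h)&\ge E_h(\|u\|).
\end{aligned}\tag{1}
$$

In the *probabilistic model*, Gaussian process regression supplies predictions $\mu_\phi(u)$, affine in $u$, square matrices $G_\phi$, and a scale $\beta>0$. With $\bar u=(1,u)$, the scale is chosen so that, for each $\phi$, the event
$$
|\mu_\phi(u)-\ell_\phi(u)|\le\beta\|G_\phi\bar u\|\quad\text{for all states and inputs considered}\tag{2}
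$$
has probability at least $1-\delta$. The associated SOCCs are
$$
\mu_\phi(u)\ge\beta\|G_\phi\bar u\|,\qquad\phi\in\{V,h\}.\tag{3}
$$

## 3 Problem Statement

Both (1) and (3) are instances of the constraints
$$
q_i(x,u):=\|Q_i(x)u+r_i(x)\|-b_i(x)u-c_i(x)\le0,\qquad i\in\{1,\dots,p\},\tag{4}
$$
where $Q_i(x)\in\mathbb R^{(m+1)\times m}$ and $b_i(x)$ is a row vector. When (4) is feasible, let $u^*(x)$ be its unique solution of minimum norm, and let $\mathcal A(x)=\{i:q_i(x,u^*(x))=0\}$ be the active set.

Fix $x_0$ and write $u_0=u^*(x_0)$. Constraint $i$ is *at its apex* if $i\in\mathcal A(x_0)$ and $Q_i(x_0)u_0+r_i(x_0)=0$. We use the following hypotheses.

- **(H)** The coefficients $Q_i,r_i,b_i,c_i$ are locally Lipschitz at $x_0$, and (4) is strictly compatible at $x_0$.
- **(LI)** No constraint is at its apex, and the vectors $\nabla_uq_i(x_0,u_0)$, $i\in\mathcal A(x_0)$, are linearly independent.

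For twice continuously differentiable coefficients satisfying (H), [MC, Proposition 5.4] asserts that $u^*$ is point-Lipschitz at $x_0$, and locally Lipschitz there under (LI). We seek a direct proof, together with the correction that the first assertion needs.

**Remark 3.1** *(Equivalence of the independence conditions):* The independence condition in [MC] is worded differently. Each constraint with $Q_iu_0+r_i=0$ is first replaced by the pair
$$
\|Q_iu+r_i\|^2-(b_iu+c_i)^2\le0,\qquad-(b_iu+c_i)\le0,\tag{5}
$$
and all active gradients are then required to be independent. If $i\notin\mathcal A(x_0)$, both inequalities in (5) are inactive. If $i\in\mathcal A(x_0)$, the first is active with zero gradient, so independence fails. The condition in [MC] is therefore exactly (LI). •

## 4 Compatibility of the Constraints

We first record when strict compatibility holds. The next result is [MC, Proposition 4.2], where the slacks $S_V$ and $S_h$ are written $S(x)$ and $\eta+\zeta(h(x))$. The underlying estimate is the one in [MC], and we claim no novelty for it.

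**Proposition 4.1** *(Compatibility under small errors):* Suppose that, at the state $x$, some $u$ with $\|u\|\le B$ satisfies $\ell_V(u)\ge S_V$ and $\ell_h(u)\ge S_h$.

(i) If $\alpha$ is $K_\alpha$-Lipschitz, $2E_V(B)<S_V$, and $2E_h(B)+2K_\alpha e_h<S_h$, then (1) is strictly compatible at $x$.

(ii) If $2\beta\|G_\phi\|\sqrt{1+B^2}<S_\phi$ for $\phi\in\{V,h\}$, then (3) is strictly compatible at $x$ whenever both events (2) occur, which has probability at least $1-2\delta$.

Each conclusion extends to a neighborhood of $x$ if its hypotheses hold near $x$, or if the SOCC coefficients are continuous at $x$.

**Proof.** The difference $\nabla\phi^T(f+gu)-\widehat{\nabla\phi}^T(\hat f+\hat gu)$ equals
$$
\nabla\phi^T\big(f-\hat f+(g-\hat g)u\big)+(\nabla\phi-\widehat{\nabla\phi})^T(\hat f+\hat gu),
$$
so its absolute value is at most $E_\phi(B)$. Also, $\alpha(\hat h-e_h)\ge\alpha(h)-2K_\alpha e_h$. At $u$, the left sides of (1) thus exceed the right sides by at least $S_V-2E_V(B)>0$ and $S_h-2E_h(B)-2K_\alpha e_h>0$. On the events (2), the excess in (3) is at least $S_\phi-2\beta\|G_\phi\bar u\|>0$, and the union bound gives the probability.

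The events (2) do not depend on $x$, so the argument applies simultaneously wherever the hypotheses hold. If the coefficients are continuous at $x$, the same $u$ remains strictly feasible nearby. ■

Some such continuity is also used, tacitly, for the neighborhood statement in [MC].

## 5 Regularity Analysis of the Minimum-Norm Controller

In this section we assume (H). Choose an input $\hat u$, constants $\sigma,K>0$, and a neighborhood $\mathcal U$ of $x_0$ such that
$$
q_i(x,\hat u)\le-\sigma,\qquad|q_i(x,u)-q_i(y,u)|\le K\|x-y\|\tag{6}
$$
for all $i$, all $x,y\in\mathcal U$, and all $\|u\|\le\|\hat u\|$. Then $u^*$ is defined on $\mathcal U$, and $\|u^*(x)\|\le\|\hat u\|$. Let $M=\|\hat u\|^2/\sigma$, and let $D_i(x;w)$ be the directional derivative of $q_i(x,\cdot)$ at $u^*(x)$ along $w$.

Our only tool says that a direction which barely increases the active constraints can barely decrease the norm.

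**Lemma 5.1** *(Almost feasible directions):* Assume (H), and let $x\in\mathcal U$ and $\varepsilon\ge0$. If $D_i(x;w)\le\varepsilon$ for all $i\in\mathcal A(x)$, then $u^*(x)^Tw\ge-M\varepsilon$.

**Proof.** Let $u=u^*(x)$, $\theta>\varepsilon/\sigma$, and $z=w+\theta(\hat u-u)$. For $i\in\mathcal A(x)$, convexity gives $D_i(x;z)\le\varepsilon+\theta q_i(x,\hat u)<0$. Hence $u+tz$ is feasible for small $t>0$, and minimality of $u$ yields $u^Tz\ge0$. Therefore $u^Tw\ge-\theta u^T(\hat u-u)\ge-\theta\|\hat u\|^2$. Let $\theta\downarrow\varepsilon/\sigma$. ■

For $x,y\in\mathcal U$, take $w=u^*(y)-u^*(x)$. Every $i\in\mathcal A(x)$ has $D_i(x;w)\le q_i(x,u^*(y))\le K\|x-y\|$, so
$$
u^*(x)^T\big(u^*(x)-u^*(y)\big)\le MK\|x-y\|.\tag{7}
$$
Exchanging $x$ and $y$ and adding gives the Hölder bound
$$
\|u^*(x)-u^*(y)\|^2\le2MK\|x-y\|.\tag{8}
$$
In particular, $u^*$ is continuous, and hence $\mathcal A(x)\subseteq\mathcal A(x_0)$ for $x$ near $x_0$. We can now prove the main result.

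**Proposition 5.2** *(Lipschitz properties of the minimum-norm controller):* Assume (H).

(i) If no constraint is at its apex, then $u^*$ is point-Lipschitz at $x_0$.

(ii) If (LI) holds, then $u^*$ is locally Lipschitz at $x_0$.

**Proof.** In both cases, for $i\in\mathcal A(x_0)$, the gradient in $u$,
$$
\nabla q_i=\frac{Q_i^T(Q_iu+r_i)}{\|Q_iu+r_i\|}-b_i^T,
$$
is Lipschitz in $(x,u)$ near $(x_0,u_0)$.

Suppose the conclusion fails. Then there are $x_k,y_k\to x_0$, with $y_k=x_0$ in case (i), such that $u_k=u^*(x_k)$ and $v_k=u^*(y_k)$ satisfy
$$
s_k:=\|u_k-v_k\|>0,\qquad\|x_k-y_k\|=o(s_k).
$$
Pass to a subsequence along which $d_k=(u_k-v_k)/s_k$ tends to a unit vector $d$, and $\mathcal A(x_k)=J$ and $\mathcal A(y_k)=J'$ are fixed subsets of $\mathcal A(x_0)$. Let $A_k$ have rows $\nabla q_i(y_k,v_k)^T$, $i\in\mathcal A(x_0)$. By (8), $A_k$ tends to the matrix $A$ with rows $\nabla q_i(x_0,u_0)^T$.

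*Step 1: signs.* By (6) and the mean value theorem in $u$,
$$
q_i(x_k,u_k)-q_i(y_k,v_k)=s_k(Ad)_i+o(s_k),\qquad i\in\mathcal A(x_0).\tag{9}
$$
The left side is nonnegative for $i\in J$ and nonpositive for $i\in J'$. The same is then true of $(Ad)_i$.

*Step 2: a test direction.* There are $w_k\to d$ with $A_kw_k=Ad$. In case (i), $A_k=A$, and we take $w_k=d$. In case (ii), $A$ has full row rank, and for large $k$ we take $w_k=d+A_k^T(A_kA_k^T)^{-1}(A-A_k)d$, read as $w_k=d$ if $\mathcal A(x_0)$ is empty. Thus
$$
(A_kw_k)_i\ge0\ \text{ for }i\in J,\qquad(A_kw_k)_i\le0\ \text{ for }i\in J'.\tag{10}
$$

*Step 3: testing both optimizers.* For $i\in J$, Lipschitz continuity of $\nabla q_i$, together with $\|x_k-y_k\|=o(s_k)$ and $w_k-d_k\to0$, gives
$$
\nabla q_i(x_k,u_k)^Tw_k=(A_kw_k)_i+\big[\nabla q_i(y_k,u_k)-\nabla q_i(y_k,v_k)\big]^Td_k+o(s_k).
$$
The first term on the right is nonnegative by (10), and the second by convexity of $q_i(y_k,\cdot)$. Hence
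$$
D_i(x_k;-w_k)\le o(s_k),\qquad i\in J.\tag{11}
$$
Lemma 5.1 at $x_k$ now gives $u_k^Tw_k\le o(s_k)$. By (10), the same lemma at $y_k$, with $\varepsilon=0$, gives $v_k^Tw_k\ge0$. Subtracting and dividing by $s_k$, we obtain $d_k^Tw_k\le o(1)$. This contradicts $d_k^Tw_k\to\|d\|^2=1$. ■

**Remark 5.3** *(Constant rank):* The proof also recovers the known extension to constant rank [Liu, 1995; Ralph and Dempe, 1995]. Assume (H), that no constraint is at its apex, and that each subfamily of $\{\nabla q_i\}_{i\in\mathcal A(x_0)}$ has constant rank near $(x_0,u_0)$. In Step 2, let $w_k$ be the orthogonal projection of $d$ onto the common kernel of those rows $i$ of $A_k$ for which $(Ad)_i=0$. Constant rank makes these projectors converge to the one for $A$. Hence $w_k\to d$, and (10) holds for large $k$. Step 3 is unchanged, so $u^*$ is locally Lipschitz at $x_0$. •

We next allow constraints at their apex. Call $d$ *critical* if $u_0^Td=0$ and $D_j(x_0;d)\le0$ for all $j\in\mathcal A(x_0)$. The following result shows that point-Lipschitzness can fail only if a critical direction leaves an apex along the boundary of its cone.

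**Proposition 5.4** *(Point-Lipschitzness at an apex):* Assume (H). Then $u^*$ is point-Lipschitz at $x_0$ in each of the following cases:

(i) $u_0=0$;

(ii) there is no critical $d$ with $\|Q_i(x_0)d\|=b_i(x_0)d>0$ for some constraint $i$ at its apex.

**Proof.** (i) For $x$ near $x_0$, let $\theta=K\|x-x_0\|/\sigma\le1$. Convexity and (6) give $q_i(x,\theta\hat u)\le K\|x-x_0\|-\theta\sigma=0$ for all $i$. Thus $\|u^*(x)\|\le\theta\|\hat u\|$.

(ii) Follow the proof of Proposition 5.2 with $y_k=x_0$ and $w_k=d$. A constraint at its apex satisfies
$$
q_i(x_0,u_0+w)=\|Q_i(x_0)w\|-b_i(x_0)w=D_i(x_0;w)\quad\text{for all }w.
$$
So (9) holds for every $i\in\mathcal A(x_0)$ with $D_i(x_0;d)$ in place of $(Ad)_i$. It follows that $D_i(x_0;d)\le0$ on $\mathcal A(x_0)$, with equality on $J$. Lemma 5.1 gives $u_0^Td\ge0$, while (7) gives $u_k^Td_k\le o(1)$. Hence $d$ is critical.

If $i\in J$ is at its apex, the hypothesis now forces $Q_i(x_0)d=0$ and $b_i(x_0)d=0$. Therefore
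$$
D_i(x_k;-d)\le\|Q_i(x_k)d\|+|b_i(x_k)d|=O(\|x_k-x_0\|)=o(s_k).
$$
For the other $i\in J$, Step 3 yields (11) as before. Lemma 5.1 then gives $u_k^Td\le o(s_k)$. Since $u_0^Td=0$, we get $d_k^Td\le o(1)$, a contradiction. ■

**Corollary 5.5** *(Regularity under uncertainty):* Assume (H). The minimum-norm controller for (1) is point-Lipschitz at $x_0$. The same holds for (3) if $G_V(x_0)$ and $G_h(x_0)$ are nonsingular.

**Proof.** In (1), $r_i=0$ and $\|Q_i(x)u\|=a_i(x)\|u\|$ for a scalar $a_i(x)\ge0$. If $u_0=0$, Proposition 5.4(i) applies. Otherwise, each constraint at its apex has $Q_i(x_0)=0$, and Proposition 5.4(ii) applies. In (3), nonsingularity gives $G_\phi(x_0)\bar u\ne0$ for every $u$, so Proposition 5.2(i) applies. ■

## 6 A Counterexample

Here we show that (H) alone does not imply point-Lipschitzness, even with affine coefficients. The example is a minimum-norm version of [Bonnans and Shapiro, 2000, Example 4.54], also discussed in [Ding et al., 2017, Example 1], where the same exponent $2/3$ appears.

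Let $n=p=1$ and $m=2$, and consider
$$
\|(u_1+1,\;x,\;0)\|\le u_2-1.
$$
The input $(-1,2)$ is strictly feasible at $x_0=0$, so the hypotheses of the first assertion of [MC, Proposition 5.4] hold.

Write $u_1=s-1$ and $\rho=\sqrt{s^2+x^2}$. For fixed $s$, the best feasible choice is $u_2=1+\rho$, and then
$$
\|u\|^2=2+x^2+2(s^2+\rho-s).
$$
This is strictly convex in $s$. For $x=0$ its minimizer is $s=0$, so $u^*(0)=(-1,1)$ and the constraint is at its apex. For $x\ne0$ the minimizer is characterized by $s/\rho=1-2s$. Given $s\in(0,1/2)$, this equation holds at
$$
x(s)=\frac{2s^{3/2}\sqrt{1-s}}{1-2s},
$$
because there $\rho=s/(1-2s)$. As $s\downarrow0$, we have $x(s)\to0$ and
$$
\frac{\|u^*(x(s))-u^*(0)\|}{|x(s)|}\ge\frac{s}{x(s)}=\frac{1-2s}{2\sqrt{s(1-s)}}\longrightarrow\infty .
$$
Thus $u^*$ is not point-Lipschitz at $0$. The critical direction $d=(1,1)$ is of the kind excluded in Proposition 5.4(ii).

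**Remark 6.1** *(Scope of the original argument):* The proof in [MC] asserts that the squared constraints (5) satisfy the Mangasarian–Fromovitz constraint qualification, and deduces that they are inactive. At an apex, the first of them is active with zero gradient, so the qualification fails. That proof therefore applies only when no constraint is at its apex, which is the case covered by Proposition 5.2. •

## 7 Conclusions

For strictly compatible SOCCs with locally Lipschitz coefficients, we have derived the regularity of the minimum-norm controller from one inequality on almost feasible directions. The controller is locally $1/2$-Hölder, point-Lipschitz when no constraint is at its apex, and locally Lipschitz under (LI). Point-Lipschitzness can fail at an apex, although not for the worst-case model. We have not determined a necessary and sufficient condition for it there.
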